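\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\m}{\mathrm m}
\newcommand{\eps}{\varepsilon}

\title{Approximation of Reflected Singular-Stopping Control Driven by Hawkes Processes via Smooth Supersolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

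\begin{abstract}
We give a short proof of the convergence theorem of Agostino and Mastrolia for Markov decision processes that approximate a singular control and stopping problem with Hawkes jumps, reflected in a bounded box. The dynamics are Lipschitz, the rewards, costs and baseline intensity are continuous, the injection cost is nonnegative, and the time steps tend to zero uniformly. Both the volatility and the injection cost may vanish. One smoothing lemma shows that every locally consistent scheme converges to the infimum of the smooth supersolutions of the variational inequality. We apply it to the Markov chain and to the original system controlled on a time grid. The proof needs no time rescaling, tightness, comparison principle or continuous-time dynamic programming, and it gives convergence of the whole family. We also show that the subsequent passage to an unbounded domain can fail, and we characterize when it is valid for data of polynomial growth and injections with finite moments.
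\end{abstract}

\section{Introduction}

\subsection{Capital injection under clustered risk as a motivating framework}

In a singular control problem the controller may displace the state instantaneously, at a cost proportional to the displacement. The subject goes back to the fuel problem of Bather and Chernoff \cite{BC}. Hawkes processes \cite{Hawkes} describe shocks that arrive in clusters. Agostino and Mastrolia \cite{AM} bring the two together to model a power plant exposed to cyberattacks. The manager acts on the volatility and on the severity of attacks, injects capital, and may abandon the project.

To compute the value, they confine the state to a box of size $L$ and replace it by a Markov decision process (MDP) of mesh $h$. Their main result \cite[Theorem 4.18]{AM} is that the value of the MDP converges, along a subsequence, to the value $V_L$ of the continuous-time problem in the box. This note gives a simpler proof.

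\subsection{State of the art and contribution}

The proof in \cite{AM} uses the weak convergence method \cite{KD}. Singular controls need not be tight in the Skorokhod topology, so time is first stretched, as in Kushner and Martins \cite{KM} and Budhiraja and Ross \cite{BR}. One then proves tightness, identifies the limit points and inverts the time change. The opposite inequality requires a separate discretization of a nearly optimal control. Cohen \cite{Cohen} showed that time stretching can be replaced by the weak-$M_1$ topology, but limit points must still be identified.

The other standard route is that of Barles and Souganidis \cite{BS}. Here it would require both viscosity inequalities, a comparison principle for a nonlocal equation with an obstacle, a gradient constraint and a Neumann condition, and the identification of the solution with $V_L$. For related Hawkes models, viscosity characterizations are proved in \cite{ACL} (without diffusion) and in \cite{LW} (without singular control). Convergence of time-sampled regular controls is proved in \cite{LWX}.

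Our argument descends from a third line of work. Fleming and Vermes \cite{FV} represented value functions as envelopes of smooth sub- or supersolutions. Krylov \cite{K99,K00} constructed such functions by shaking the coefficients and mollifying, and applied them to piecewise constant policies and to finite differences. Barles and Jakobsen \cite{BJ} developed this method for monotone schemes. Inf-convolution followed by mollification appears in Ishii \cite{Ishii}, and is combined with verification arguments by \'Swi\k{e}ch \cite{Sw} and by Bouchard and Nutz \cite{BN}. We apply this regularization to the lower limit of the scheme itself, so that no regularity or stability estimate on a value function is needed.

This note makes three contributions.
\begin{enumerate}
\item We give an inf-convolution that preserves the gradient constraint and the Neumann condition exactly, even where the injection cost vanishes (Lemma \ref{lem:smooth}). This is the only step that is not routine.
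\item We deduce the convergence theorem for the reflected problem, without subsequences (Theorem \ref{thm:main}). We assume Lipschitz dynamics, continuous data, a nonnegative injection cost and uniformly vanishing time steps. Some formulas and hypotheses of \cite{AM} must be adjusted for the statement to be true; Remarks \ref{rem:reading} and \ref{rem:chain} list the adjustments.
\item We show that the further limit $L\to\infty$ asserted in \cite[Corollary 4.19]{AM} is false in general. For data of polynomial growth and injections with finite moments, we give a necessary and sufficient condition for it (Corollary \ref{cor:unbounded}).
\end{enumerate}
Apart from basic facts on reflected stochastic differential equations (SDEs), the proof of Theorem \ref{thm:main} quotes two classical results. A locally Lipschitz function is differentiable almost everywhere, and a concave function of one variable has a second-order Taylor expansion almost everywhere. Like \cite[Theorem 4.18]{AM}, our theorem concerns values. We do not study rates, or the use of discrete optimizers in the continuous system.

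Section \ref{sec:cont} sets up the control problem and its smooth supersolutions. Section \ref{sec:disc} introduces the MDP and an auxiliary scheme. Section \ref{sec:cv} proves convergence. Section \ref{sec:unb}, which the main theorem does not use, treats the unbounded domain.

\section{The continuous time model}\label{sec:cont}

\subsection{Spaces and notations}

Fix $T,L>0$. Let $W$ be a Brownian motion and $\Pi$ an independent Poisson measure on $\R_+\times\R_+\times\mathfrak P$ with intensity $dt\,d\theta\,\m(dz)$, where $\m$ is a probability on a compact set $\mathfrak P\subset\R_+$. We use their augmented filtration. Regular controls take values $a=(b,g)$ in a compact set $A=B\times\Gamma$.

States and time-state points are written
\[
y=(x,\varsigma)\in E:=[-L,L]\times[0,L]^n,\qquad p=(t,y)\in\cO:=[0,T]\times E,
\]
and likewise $p'=(t',y')=(t',x',\varsigma')$, and so on. The \emph{walls} are the set $\cO\cap\{|x|=L\}$. We write $e$ for the unit vector in the $x$ direction, $\nabla$ for the gradient in $y$, and $\mathrm{pr}$ for the nearest-point projection onto $E$.

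\subsection{Controlled SDE on a bounded domain}

Let $d_k\in\R$ and $q_k>0$ for $1\le k\le n$. The following assumptions hold throughout.
\begin{itemize}
\item[\textbf{(L)}] The real functions $\mu(x)$, $\sigma(x,b)$, $\chi(x,z,g)$ and $\varrho(z)$ are continuous. The first three are Lipschitz in $x$, uniformly in the other variables.
\item[\textbf{(C)}] The baseline intensity $\lambda_\infty(t)$, the rewards $F(x)$ and $G(x)$, the running cost $\cK(t,y,a)$ and the injection cost $\phi(t)$ are continuous, and $\phi\ge0$.
\end{itemize}
We take $\lambda_\infty$ constant after $T$. The intensity, the drift and the post-jump state are
\begin{gather*}
\lambda(t,y)=\Big(\lambda_\infty(t)+\sum_kd_k\varsigma^k\Big)^+,\qquad
\bar\mu(y)=\big(\mu(x),-q_1\varsigma^1,\dots,-q_n\varsigma^n\big),\\
j(y,z,a)=\mathrm{pr}\big(x+\chi(x,z,g),\,\varsigma^1+\varrho(z),\dots,\varsigma^n+\varrho(z)\big).
\end{gather*}
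Both $\bar\mu$ and $j$ are Lipschitz in $y$, uniformly in $(z,a)$.

A \emph{control} consists of a predictable $A$-valued process $\nu=(\beta,\gamma)$, a stopping time $\tau\le T$, and an adapted, nondecreasing, left-continuous real process $\xi$ with $\xi_0=0$. The state $Y=(X,\varsigma)$ starts from $y\in E$. At each atom $(t,z)$ of the Hawkes measure
\[
N(dt,dz)=\int_{\R_+}\mathbf 1_{\theta\le\lambda(t,Y_{t-})}\,\Pi(dt,d\theta,dz)
\]
it jumps to $Y_t=j(Y_{t-},z,\nu_t)$. Between atoms,
\begin{equation}\label{eq:sde}
dY_t=\bar\mu(Y_t)\,dt+e\,\big(\sigma(X_t,\beta_t)\,dW_t+d\xi_t+dR^+_t-dR^-_t\big),
\end{equation}
where $R^+$ and $R^-$ are the Skorokhod reflection terms at $-L$ and $L$. In particular $X_{t+}=(X_t+\xi_{t+}-\xi_t)\wedge L$.

The Skorokhod map of an interval is Lipschitz for the uniform norm \cite{KLRS}, and $\lambda$ is bounded on $\cO$. Picard iteration between the finitely many atoms therefore gives a unique strong solution. It is a Markov process when $\nu$ is constant and $\xi=0$.

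\subsection{The stopping-singular control problem and its smooth supersolutions}

Let $r$ be the discount rate. We absorb it into the data: from now on $F(t,y)$, $G(y)$ and $\phi(t)$ stand for $e^{-rt}F(x)$, $e^{-rT}G(x)$ and $e^{-rt}\phi(t)$, and $f:=-e^{-rt}\cK$. The value $V_L(y)$ is the supremum over all controls of
\[
J_L=\EE\Big[F(\tau,Y_\tau)\mathbf 1_{\tau<T}+G(Y_T)\mathbf 1_{\tau=T}+\int_0^\tau f(s,Y_s,\nu_s)\,ds-\int_{[0,\tau)}\phi(s)\,d\xi_s\Big].
\]
As in \cite{AM}, a running cost $K$ together with a cost $\kappa$ per jump is covered by taking $\cK=K+\lambda\int\kappa\,d\m$.

\begin{remark}[Relation to the formulation in \cite{AM}]\label{rem:reading}
(a) The formulas of \cite[Section 2.5]{AM} contain the exit time of the unreflected process, a minus sign in front of $G$, and the compensator in place of the jumps of $X$. None of these occurs in the MDP of \cite{AM}, and the limit identified in \cite[Section 4.1]{AM} is the reflected jump process. We have therefore removed them. The statement would be false with the exit time. Indeed, if $r=\phi=G=0$, $\cK=1$ and $F=-T$, the MDP has value $-T$, whereas leaving the box at once would earn $0$.

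(b) For $K$, $\kappa$, $\phi$ and $\lambda_\infty$, only growth or sign conditions are listed in \cite{AM}, but limits are taken inside these functions. Some regularity is unavoidable. A sequence of chains reads $\cK$ at countably many times, where it can be altered without changing $V_L$.

(c) We take $\nu$ predictable so that the jump integrals can be compensated. We do not need $F$ and $G$ to be polynomials, nor the stability condition \textbf{(R)} of \cite{AM}.
\end{remark}

For smooth $\varphi$ and bounded Borel $u$, set
\[
\cL^a[\varphi,u](p)=\partial_t\varphi(p)+\bar\mu(y)\cdot\nabla\varphi(p)+\tfrac12\sigma(x,b)^2\partial_{xx}\varphi(p)+\lambda(p)\int\big[u(t,j(y,z,a))-u(p)\big]\m(dz),
\]
and $\cL^a\varphi:=\cL^a[\varphi,\varphi]$. Let
\[
\cD=\{\varphi\in C^\infty(\R^{2+n}):\ x\,\partial_x\varphi\ge0\text{ in a neighborhood of the walls}\}.
\]
Reflection cannot increase a function $\varphi\in\cD$. It\^o's formula thus gives
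\begin{equation}\label{eq:ito}
\begin{split}
\varphi(\tau,Y_\tau)\le{}&\varphi(0,y)+M_\tau+\int_0^\tau\cL^{\nu_s}\varphi(s,Y_s)\,ds\\
&+\int_0^\tau\partial_x\varphi(s,Y_s)\,d\xi^c_s+\sum_{s<\tau}\big[\varphi(s,Y_{s+})-\varphi(s,Y_s)\big],
\end{split}
\end{equation}
where $\xi^c$ is the continuous part of $\xi$. The process $M$ is a centered martingale, since its integrands are bounded.

\begin{definition}
A \emph{smooth supersolution} is a function $w\in\cD$ such that, on $\cO$,
\[
\cL^aw+f(\cdot,a)\le0\quad(a\in A),\qquad\partial_xw\le\phi,\qquad w\ge F,\qquad w(T,\cdot)\ge G.
\]
We write $U(y)$ for the infimum of $w(0,y)$ over all smooth supersolutions.
\end{definition}

\begin{lemma}[Verification]\label{lem:verif}
$V_L\le U$ on $E$.
\end{lemma}

\begin{proof}
Take a smooth supersolution $\varphi=w$ in \eqref{eq:ito}. Since $\partial_xw\le\phi$, $\phi\ge0$ and $0\le X_{s+}-X_s\le\xi_{s+}-\xi_s$, the second line is at most $\int_{[0,\tau)}\phi\,d\xi$. The other three inequalities then bound the payoff by $w(0,y)+M_\tau$.
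\end{proof}

\section{Discrete time Markov chain model}\label{sec:disc}

\subsection{The controlled chain}\label{sec:chain}

The chain lives on $E^h=I^h\times\mathbf S^h$. Here $I^h=h\mathbb Z\cap[-L_h,L_h]$, where $L_h\in h\mathbb N$, $L_h\le L$ and $L_h\to L$. The set $\mathbf S^h$ is a product of finite grids of $[0,L]$ that contain $0$ and $L$ and have mesh at most $h'$, with $h'\to0$ as $h\to0$. To \emph{split} a point of $[0,L]^n$ is to send each coordinate independently to one of the two adjacent grid points, preserving its mean.

Let $\m^h$ be probabilities on $\mathfrak P$ converging weakly to $\m$. Let $\chi_h$ be Borel, $h\mathbb Z$-valued functions converging to $\chi$ uniformly on $[-L,L]\times\mathfrak P\times\Gamma$. Choose $Q_h>0$ on $I^h$ such that
\begin{equation}\label{eq:Q}
Q_h(x)\ge\max_{b\in B}\sigma(x,b)^2+h|\mu(x)|,\qquad\Delta^h(y):=\frac{h^2}{Q_h(x)}\longrightarrow0\quad\text{uniformly}.
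\end{equation}

At a point $p=(t,y)$ of $\cO^h:=[0,T)\times E^h$ the controller has three options. She may \emph{stop} and receive $F(p)$. She may \emph{inject} if $x+h\in I^h$, paying $h\phi(t)$ and moving at once to $p+he$. Or she may \emph{continue} with some $a\in A$. In that case she receives $\Delta f(p,a)$, where $\Delta=\Delta^h(y)$, time advances by $\Delta$, and the state moves as follows.
\begin{itemize}
\item With probability $\lambda(p)\Delta e^{-\lambda(p)\Delta}$, a mark $z$ is drawn from $\m^h$. Then $x$ moves to $x+\chi_h(x,z,g)$, and the point $(\varsigma^k+\varrho(z))_k$ is projected onto $[0,L]^n$ and split.
\item Otherwise $x$ moves to $x\pm h$ with probabilities $\big(\frac12\sigma(x,b)^2+h\mu^\pm(x)\big)/Q_h(x)$, and stays put with the remaining probability. Independently, $(e^{-q_k\Delta}\varsigma^k)_k$ is split.
\end{itemize}
In both cases the new $x$ is reflected to the nearest point of $I^h$. Once $t\ge T$, the process ends with reward $G$.

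Let $P^{h,a}$ be the kernel of a continuation step, and let $V^h_L(y)$ be the optimal expected reward from $(0,y)$. For fixed $h$ the number of moves is bounded. By backward induction $V_L^h=v^h(0,\cdot)$, where $v^h=G$ for $t\ge T$ and
\begin{equation}\label{eq:bellman}
v^h(p)=\max\Big\{F(p),\ v^h(p+he)-h\phi(t),\ \sup_{a\in A^h}\big[\Delta^h(y)f(p,a)+P^{h,a}v^h(p)\big]\Big\},\qquad p\in\cO^h.
\end{equation}
Here $A^h=A$, and the middle term is omitted if $x+h\notin I^h$.

\begin{remark}\label{rem:chain}
The chain of \cite[Section 3]{AM} has equality in \eqref{eq:Q}, once its term $h\mu$ is read as $h|\mu|$ so that the probabilities are nonnegative. Uniform convergence of the time steps to zero is part of the consistency requirement there. It can always be achieved by adding $h$ to $Q_h$. Instantaneous reflection from $\pm L$ to $\pm(L-h)$ is the case $L_h=L-h$. The kernel in \cite{AM} is specified only up to $o(\Delta)$, and a uniform $o(\Delta)$ change in total variation affects nothing below.
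\end{remark}

\subsection{Local consistency}

We isolate the properties of the chain that the proof uses.

\begin{definition}\label{def:scheme}
A \emph{scheme} is a family, indexed by $h\to0$, of the following objects.
\begin{itemize}
\item Sets $E^h=I^h\times\mathbf S^h\subset E$ and $A^h\subset A$ that converge to $E$ and $A$ in Hausdorff distance. One of the two is finite, and $I^h$ is either $[-L,L]$ or an interval of $h\mathbb Z$.
\item Time steps $\Delta^h$ on $E^h$, taking finitely many positive values, with $\max\Delta^h\to0$.
\item Borel Markov kernels $P^{h,a}$ from $(t,y)\in\cO^h$ to $\{t+\Delta^h(y)\}\times E^h$ such that, for each $\varphi\in\cD$,
\begin{equation}\label{eq:cons}
P^{h,a}\varphi-\varphi\le\Delta^h\big(\cL^a\varphi+o(1)\big)\qquad\text{uniformly on }\cO^h\times A^h.
\end{equation}
\end{itemize}
The \emph{value} $v^h$ of a scheme is defined by \eqref{eq:bellman}, with $v^h=G$ for $t\ge T$.
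\end{definition}

\begin{lemma}\label{lem:chain}
The controlled chain is a scheme.
\end{lemma}

\begin{proof}
Let $\varphi\in\cD$. In a step without jump, reflection can only cancel an outward move from $\pm L_h$. For small $h$ this does not increase $\varphi$, so we may ignore it. The increments $(\delta x,\delta\varsigma)$ then satisfy
\[
|\delta x|\le h,\qquad\EE\,\delta x=\mu\Delta,\qquad\EE(\delta x)^2=(\sigma^2+h|\mu|)\Delta,\qquad\EE\,\delta\varsigma^k=-q_k\varsigma^k\Delta+O(\Delta^2).
\]
As $\varsigma^k$ is a grid point, $-h'-q_kL\Delta\le\delta\varsigma^k\le0$. Hence $\EE(\delta\varsigma^k)^2\le(h'+q_kL\Delta)|\EE\,\delta\varsigma^k|=o(\Delta)$. Taylor's formula now yields $\Delta$ times the differential part of $\cL^a\varphi$, up to $o(\Delta)$.

A jump has probability $\lambda(p)\Delta+O(\Delta^2)$ and lands within $o(1)$ of $(t,j(y,z,a))$. The functions $z\mapsto\varphi(t,j(y,z,a))$ are uniformly bounded and equicontinuous, so their $\m^h$-integrals converge uniformly to their $\m$-integrals. This yields the integral part.
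\end{proof}

The second example is the original system controlled on a time grid. Let $h=T/k$ with $k\in\mathbb N$, let $E^h=E$ and $\Delta^h=h$, and let $A^h$ be a finite $h$-net of $A$. Let $P^{h,a}(p,\cdot)$ be the law of $(t+h,Y_{t+h})$ when $Y_t=y$, $\nu\equiv a$ and $\xi\equiv0$. We call this the \emph{sampled system}.

\begin{lemma}\label{lem:sampled}
The sampled system is a scheme, and its value $\tilde v^h$ satisfies $\tilde v^h(0,y)\le V_L(y)+o(1)$.
\end{lemma}

\begin{proof}
The coefficients and the intensity are bounded, and the Skorokhod map is Lipschitz. Hence $\sup_{t\le s\le t+h}|Y_s-y|\to0$ in probability, uniformly in $(p,a)$. For every continuous function $\Phi$, therefore,
\begin{equation}\label{eq:avg}
\EE\int_t^{t+h}\Phi(s,Y_s,a)\,ds=h\big(\Phi(p,a)+o(1)\big)\qquad\text{uniformly in }(p,a).
\end{equation}
Taking $\Phi=\cL^a\varphi$ and using \eqref{eq:ito} on $[t,t+h]$ gives \eqref{eq:cons}.

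At the times $0,h,\dots,T-h$, always choose the first maximizer among the finitely many options in \eqref{eq:bellman}. This Borel rule defines a control with $\nu$ constant on each interval $(ih,(i+1)h]$. By the Markov property and \eqref{eq:avg} with $\Phi=f$, its expected payoff is $\tilde v^h(0,y)+o(1)$. One case needs care because $\xi$ is left-continuous: the rule may inject and then stop at the same time $ih<T$. We then stop at $ih+s$ instead, and the payoff converges to the required one as $s\downarrow0$ by bounded convergence.
\end{proof}

\begin{lemma}[Discrete verification]\label{lem:upper}
For every scheme and all $y_h\in E^h$ with $y_h\to y$, we have $\limsup_hv^h(0,y_h)\le U(y)$.
\end{lemma}

\begin{proof}
Let $w$ be a smooth supersolution, $\eta>0$ and $\bar w=w+\eta(T+1-t)$. For small $h$, \eqref{eq:cons} gives $\Delta^hf+P^{h,a}\bar w\le\bar w$ on $\cO^h$, and continuity gives $\bar w\ge G$ for $T\le t\le T+\max\Delta^h$. Also $\bar w\ge F$, and $\bar w(p)\ge\bar w(p+he)-h\phi(t)$ whenever injection is allowed. Backward induction in \eqref{eq:bellman} yields $v^h\le\bar w$. Let $h\to0$ and then $\eta\to0$.
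\end{proof}

\section{Convergence of the discrete to the continuous time problem}\label{sec:cv}

It remains to bound the value of a scheme from below by $U$. We do this by smoothing its lower limit.

\subsection{The lower limit of a scheme}

Fix a scheme. Since $\phi\ge0$, the functions $v^h$ are bounded uniformly for small $h$. Thus
\[
u(p):=\lim_{\eta\downarrow0}\ \inf\{v^h(p'):\ h<\eta,\ p'\in\cO^h,\ |p'-p|<\eta\},\qquad p\in\cO,
\]
is bounded and lower semicontinuous. We say that $\varphi$ \emph{touches $u$ from below at $p$} if $\varphi(p)=u(p)$ and $\varphi\le u$ near $p$ in $\cO$. The next lemma is one half of the argument of \cite{BS}.

\begin{lemma}\label{lem:limit}
The function $u$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $u\ge F$ and $u(T,\cdot)\ge G$.
\item $u(p+se)\le u(p)+s\phi(t)$ for $0\le s\le L-x$.
\item Let a smooth $\varphi$ touch $u$ from below at a point $p$ with $t<T$. If $|x|=L$, assume that $x\,\partial_x\varphi(p)<0$. Then $\cL^a[\varphi,u](p)+f(p,a)\le0$ for all $a\in A$.
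\end{enumerate}
\end{lemma}

\begin{proof}
Call a smooth function $\omega$ \emph{flat} if $\partial_x\omega=0$ near the walls, so that $\pm\omega\in\cD$. Flat functions are dense in $C(\cO)$: project $x$ onto a slightly smaller interval and mollify.

(i) The first inequality follows from $v^h\ge F$. For the second, take a flat $\omega=\omega(x)$ with $G-\eta\le\omega\le G$ on $E$, and put $\omega_h=\omega-C(T+\max\Delta^h-t)$. If $C$ is large and $h$ is small, \eqref{eq:cons} applied to $-\omega$ gives $\Delta^hf+P^{h,a}\omega_h\ge\omega_h$. Backward induction yields $v^h\ge\omega_h$, so $u(T,\cdot)\ge G-\eta$.

(ii) Along a subsequence, choose $p_h\to p$ with $v^h(p_h)\to u(p)$, and integers $k_h\ge0$ with $k_hh\to s$ and $p_h+k_hhe\in\cO^h$. Pass to the limit in $v^h(p_h+k_hhe)\le v^h(p_h)+k_hh\,\phi(t_h)$.

(iii) Subtracting $|\cdot-p|^4$, we may assume that $\varphi<u$ in a punctured neighborhood of $p$. As $u$ is bounded and lower semicontinuous, it is the pointwise limit on $\cO$ of uniformly bounded flat functions $\omega_k<u$. Take flat cutoffs $0\le\pi_k\le1$, equal to $1$ near $p$, whose supports shrink to $p$, and set
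\[
\varphi_k=\pi_k\varphi+(1-\pi_k)\omega_k.
\]
Fix a large $k$. Near the walls $\partial_x\varphi_k=\pi_k\partial_x\varphi$, so $-\varphi_k\in\cD$. Moreover $u-\varphi_k$ vanishes at $p$ and is positive elsewhere on $\cO$.

Let $p_h\in\cO^h$ minimize $v^h-\varphi_k$ up to an error $h\min\Delta^h$. Along a subsequence realizing $u(p)$, every limit point of $(p_h)$ satisfies $u-\varphi_k\le0$. Hence $p_h\to p$ along it, and since $t<T$, the step from $p_h$ eventually stays in $\cO^h$. Choose $a_h\in A^h$ with $a_h\to a$. At $p_h$, by \eqref{eq:bellman}, near-minimality, and \eqref{eq:cons} for $-\varphi_k$,
\[
0\ge\Delta^hf+P^{h,a_h}v^h-v^h\ge\Delta^hf+P^{h,a_h}\varphi_k-\varphi_k-h\Delta^h\ge\Delta^h\big(f+\cL^{a_h}\varphi_k-o(1)\big).
\]
Thus $\cL^a\varphi_k(p)+f(p,a)\le0$. Finally, $\varphi_k=\varphi$ near $p$, and $\varphi_k\to u$ pointwise and boundedly on $\cO$. Let $k\to\infty$.
\end{proof}

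\subsection{Smoothing}

\begin{lemma}\label{lem:smooth}
Let $u$ be a bounded lower semicontinuous function on $\cO$ satisfying \textup{(i)--(iii)}. For every $\eta>0$ there is a smooth supersolution $w$ with $w\le u+\eta(T+2)$ on $\cO$.
\end{lemma}

\begin{proof}
Let $0<\eps<\min(1,L/4)$. We choose $\delta\in(0,\eps^3]$ in Step 1, and a constant $\Lambda\ge0$, independent of $\eps$, in Step 3. Constants $C$ depend only on the data and on $\sup|u|$, and not on $\Lambda$. Terms $o(1)$ tend to zero with $\eps$, uniformly in all points and actions. For $p\in\R^{2+n}$ and $p'\in\cO$ define
\begin{gather*}
\psi(y)=\frac{\big((|x|-3\eps)^+\big)^2+|\varsigma|^2}{2\eps},\\
\Psi(p,p')=e^{-\Lambda t'}\psi(y-y')+\frac{(t-t'-2\delta)^2}{\delta^{3/2}}+\eps(x'-L+\eps)^2,\\
u_\eps(p)=\min_{p'\in\cO}\big[u(p')+\Psi(p,p')\big],\qquad w_\eps=\rho*u_\eps,
\end{gather*}
where $\rho$ is a smooth probability density supported in the ball of radius $\delta$. The flat part of $\psi$ will give $w_\eps\in\cD$, and the shift by $2\delta$ will handle the terminal time. The last term of $\Psi$ is the usual tilt for Neumann problems \cite[Section 7]{CIL}, centered so that it also leaves slack in the gradient constraint.

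The gradient of $\psi$ is $\eps^{-1}$-Lipschitz. Hence $u_\eps$ is locally Lipschitz, and $u_\eps-x^2/(2\eps)$ is concave in $x$. So almost every $p$ is \emph{regular}, meaning that $u_\eps$ is differentiable at $p$ and has there a second-order expansion in $x$, with second derivative $S(p)$. Let $p$ be regular and let $p'$ be a minimizer for $p$. Then $u(p')+\Psi(\cdot,p')$ lies above $u_\eps$ with equality at $p$. With $\zeta=e^{-\Lambda t'}\le1$, this gives
\begin{equation}\label{eq:jet}
\partial_tu_\eps(p)=\frac{2(t-t'-2\delta)}{\delta^{3/2}},\qquad\nabla u_\eps(p)=\zeta\,\nabla\psi(y-y'),\qquad S(p)\le\frac\zeta\eps.
\end{equation}
In particular $\partial_xu_\eps(p)<0$ forces $x<x'-3\eps\le L-3\eps$, and $\partial_xu_\eps(p)>0$ forces $x>x'+3\eps\ge-L+3\eps$. Therefore $w_\eps\in\cD$.

Now fix $p_0\in\cO$. Below, $p$ is any regular point with $|p-p_0|\le\delta$, and $p'$ is a minimizer for $p$. We prove inequalities at $p$ and average them against $\rho(p_0-p)\,dp$.

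\paragraph{Step 1: the obstacles.}
Since $\Psi\ge0$ and $\Psi(p,p_0)\le C\eps$,
\[
u(p')\le u_\eps(p)\le u(p_0)+C\eps.
\]
It follows that $\Psi(p,p')\le C$, so $|t'-t_0|\le C\delta^{3/4}$ and $|y'-y_0|=o(1)$. We fix $\delta$ so small that the first bound implies $|\phi(t')-\phi(t_0)|\le2\eps^2$. By (i), $u(p')\ge F(p_0)-o(1)$. If $t_0=T$, then (i), lower semicontinuity and compactness of $E$ also give $u(p')\ge G(y_0)-o(1)$. Averaging, we obtain on $\cO$
\begin{equation}\label{eq:obst}
F-o(1)\le w_\eps\le u+o(1),\qquad w_\eps(T,\cdot)\ge G-o(1).
\end{equation}

\paragraph{Step 2: the gradient constraint.}
Suppose that $\partial_xu_\eps(p)>0$. Then $x'<x-3\eps\le L-2\eps$, so $p'+se\in\cO$ for small $s>0$. Minimality of $p'$ and (ii) give $\Psi(p,p')-\Psi(p,p'+se)\le s\phi(t')$. Dividing by $s$ and letting $s\downarrow0$,
\[
\partial_xu_\eps(p)\le\phi(t')+2\eps(x'-L+\eps)\le\phi(t')-2\eps^2\le\phi(t_0).
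\]
If $\partial_xu_\eps(p)\le0$, the bound by $\phi(t_0)$ is trivial. Hence $\partial_xw_\eps\le\phi$ on $\cO$.

\paragraph{Step 3: the generator.}
Fix $a=(b,g)\in A$. Write $\sigma_0=\sigma(x_0,b)$, $\sigma_1=\sigma(x',b)$, $j_0=j(y_0,z,a)$ and $j_1=j(y',z,a)$, and set
\[
\begin{split}
I(p)={}&\partial_tu_\eps(p)+\bar\mu(y_0)\cdot\nabla u_\eps(p)+\tfrac12\sigma_0^2S(p)\\
&+\lambda(p_0)\int\big[u_\eps(t,j_0+y-y_0)-u_\eps(p)\big]\m(dz)+f(p_0,a).
\end{split}
\]
The second difference quotients of $u_\eps$ in $x$ are at most $1/\eps$, so Fatou's lemma gives $\partial_{xx}w_\eps\le\rho*S$. The coefficients in $I$ are frozen at $p_0$, so $\cL^aw_\eps(p_0)+f(p_0,a)$ is at most the average of $I(p)$. We claim that $I(p)\le o(1)$.

If $t'=T$, then \eqref{eq:jet} gives $\partial_tu_\eps(p)\le-2\delta^{-1/2}\le-2\eps^{-3/2}$. The other terms are at most $C/\eps$, because $S(p)\le1/\eps$ and $u_\eps$ is $(C/\eps)$-Lipschitz in $y$ within distance $1$ of $E$. So $I(p)\le0$ for small $\eps$.

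Let $t'<T$. Put $\alpha=\sigma_0/\sigma_1$ if $\sigma_1\ne0$, and $\alpha=0$ otherwise. For $p''\in\cO$ and $s=x''-x'$, the definition of $u_\eps$ gives
\[
u(p'')\ge u_\eps(p+\alpha se)-\Psi(p+\alpha se,p''),
\]
with equality at $p''=p'$. On the right we insert the following bounds, in which $v=\alpha se-(y''-y')$ and $s$ is small:
\begin{align*}
u_\eps(p+\alpha se)&\ge u_\eps(p)+\alpha s\,\partial_xu_\eps(p)+\tfrac12\alpha^2s^2\big(S(p)-\eps\big),\\
\psi(y-y'+v)&\le\psi(y-y')+\nabla\psi(y-y')\cdot v+|v|^2/(2\eps).
\end{align*}
The result is a smooth function $\varphi(p'')$ that touches $u$ from below at $p'$. Put $\ell=\zeta\,\psi(y-y')\ge0$. By \eqref{eq:jet},
\begin{align*}
\partial_t\varphi(p')&=\partial_tu_\eps(p)+\Lambda\ell,\\
\nabla\varphi(p')&=\nabla u_\eps(p)-2\eps(x'-L+\eps)\,e,\\
\partial_{xx}\varphi(p')&=\alpha^2\big(S(p)-\eps\big)-\zeta(\alpha-1)^2/\eps-2\eps.
\end{align*}
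If $x'=L$, then $x-x'\le\eps$, so $\partial_xu_\eps(p)\le0$ and $\partial_x\varphi(p')<0$. If $x'=-L$, then likewise $\partial_xu_\eps(p)\ge0$ and $\partial_x\varphi(p')>0$. So (iii) applies in every case:
\begin{equation}\label{eq:visc}
\cL^a[\varphi,u](p')+f(p',a)\le0.
\end{equation}

We compare $I(p)$ with \eqref{eq:visc} term by term. From $|y-y'|^2\le4\eps\psi(y-y')+18\eps^2$ and $|y-y_0|\le\eps$ we get
\[
\frac\zeta\eps\big(|y-y'|^2+|y_0-y'|^2\big)\le C(\ell+\eps).
\]
Since $\bar\mu$, $\sigma$ and $j$ are Lipschitz, this yields
\begin{align*}
\bar\mu(y_0)\cdot\nabla u_\eps(p)-\bar\mu(y')\cdot\nabla\varphi(p')&\le C\frac\zeta\eps|y_0-y'|\,|y-y'|+C\eps\le C(\ell+\eps),\\
\sigma_0^2S(p)-\sigma_1^2\,\partial_{xx}\varphi(p')&\le\frac\zeta\eps(\sigma_0-\sigma_1)^2+C\eps\le C(\ell+\eps),\\
\big[u_\eps(t,j_0+y-y_0)-u_\eps(p)\big]-\big[u(t',j_1)-u(p')\big]&\le\frac{\zeta}{2\eps}|j_0-j_1+y-y_0|^2+C\eps\le C(\ell+\eps).
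\end{align*}
The second line follows from the choice of $\alpha$ if $\sigma_1\neq0$, and from $S(p)\le\zeta/\eps$ if $\sigma_1=0$. For the third, use $(t',j_1)$ as a competitor in the minimum defining $u_\eps(t,j_0+y-y_0)$, and subtract $u_\eps(p)=u(p')+\Psi(p,p')$; the time penalties cancel.

By Step 1, $\lambda(p_0)-\lambda(p')$ and $f(p_0,a)-f(p',a)$ are $o(1)$, and $u$ is bounded. Subtracting the left side of \eqref{eq:visc} from $I(p)$, we obtain
\[
I(p)\le(C_0-\Lambda)\,\ell+o(1),
\]
with $C_0$ independent of $\Lambda$ and $\eps$. The choice $\Lambda=C_0$ proves the claim.

Thus $\cL^aw_\eps+f(\cdot,a)\le o(1)$ on $\cO$. Together with \eqref{eq:obst} and Step 2, this shows that $w=w_\eps+\eta(T+1-t)$ has the required properties once $\eps$ is small.
\end{proof}

\subsection{Convergence of the value functions}

\begin{theorem}[Convergence of the value function]\label{thm:main}
Assume \textbf{\textup{(L)}} and \textbf{\textup{(C)}}. Let $V_L$ be the value of the reflected problem, and let $V_L^h$ be the value of the MDP of Section \ref{sec:chain}, with time steps as in \eqref{eq:Q}. If $y_h\in E^h$ and $y_h\to y$, then
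\[
\lim_{h\to0}V^h_L(y_h)=V_L(y)=U(y).
\]
\end{theorem}

\begin{proof}
Consider any scheme, with lower limit $u$. Lemmas \ref{lem:limit} and \ref{lem:smooth} give $U\le u(0,\cdot)$. With Lemma \ref{lem:upper},
\[
U(y)\le u(0,y)\le\liminf_hv^h(0,y_h)\le\limsup_hv^h(0,y_h)\le U(y).
\]
So the value of every scheme converges to $U$. For the chain (Lemma \ref{lem:chain}) this reads $V_L^h(y_h)\to U(y)$. For the sampled system (Lemma \ref{lem:sampled}) it gives $U(y)=\lim_h\tilde v^h(0,y)\le V_L(y)$. Finally $V_L\le U$ by Lemma \ref{lem:verif}.
\end{proof}

\section{Application to the problem on the unbounded domain}\label{sec:unb}

In this section we also assume, as in the setting of \cite{AM}:
\begin{itemize}
\item[\textbf{(P)}] $\chi$ is bounded on $\R\times\mathfrak P\times\Gamma$; $\varrho\ge0$, so that $\varsigma$ stays in $\R^n_+$; and $F$, $G$, $\cK$ have polynomial growth in $y$, uniformly in $(t,a)$.
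\end{itemize}
Fix $y\in\R\times\R^n_+$. Define $J_\infty$ and $V_\infty(y)$ as before, without reflection or projection. The supremum is now over controls for which $\xi_T$ has moments of all orders, as the moment bounds of \cite[Lemma 2.10]{AM} presuppose. Corollary 4.19 of \cite{AM} asserts, with $h$ running along a subsequence, that
\begin{equation}\label{eq:double}
\lim_{L\to\infty}\lim_{h\to0}V_L^h(y_h)=V_\infty(y).
\end{equation}
By Theorem \ref{thm:main} this means $V_L(y)\to V_\infty(y)$. It can fail, because a singular control reaches the wall however far away the wall is.

\begin{example}\label{ex}
Take $T=1$, $r=0$, $\mu=\phi=1$, $\sigma=\chi=\varrho=0$, $\cK=-3x$, $G=-2x$ and $F=-2x-1$, and start from $x=0$. The hypotheses of \cite{AM} hold, with time step $h$. Without walls, $X_t=t+\xi_t$, so $X_s\le X_\tau-(\tau-s)$ for $s\le\tau$. On every path the payoff is
\[
3\int_0^\tau X_s\,ds-2X_\tau-\xi_\tau-\mathbf 1_{\tau<1}\le3(\tau-1)X_\tau+\tau-\tfrac32\tau^2-\mathbf 1_{\tau<1}\le-\tfrac12.
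\]
With walls, injecting $L$ at time $0$ and waiting until time $1$ earns $3L-2L-L=0$. Thus $V_L\ge0$ for every $L$, while $V_\infty\le-\frac12$.
\end{example}

\begin{lemma}\label{lem:mom}
Assume \textbf{\textup{(L)}}, \textbf{\textup{(C)}} and \textbf{\textup{(P)}}. For $k\ge1$ there is $C_k$, independent of the control and of $L\in(|y|,\infty]$, such that
\[
\EE\sup_{t\le T}|X_t|^k\le C_k\big(1+\EE\,\xi_T^k\big),\qquad\EE\sup_{t\le T}\big((X_t^-)^k+|\varsigma_t|^k\big)\le C_k.
\]
\end{lemma}

\begin{proof}
We have $|\varsigma_t|\le C(1+N_t)$, where $N_t$ counts the jumps up to time $t$. So $N_t$ is dominated by a linear birth process, which has moments of all orders. Let $Z=(1+X^2)^{1/2}$. Reflection and projection do not increase $Z$, so It\^o's formula gives
\[
Z_t\le Z_0+C\int_0^tZ_s\,ds+M_t+CN_t+\xi_t,
\]
where $M$ is a continuous local martingale with $d\langle M\rangle_t\le CZ_t^2\,dt$. For each $\eta>0$ we have $\langle M\rangle_t^{1/2}\le\eta\sup_{s\le t}Z_s+C_\eta\int_0^tZ_s\,ds$. After localization, the Burkholder--Davis--Gundy inequality and Gronwall's lemma give the first bound. The same computation applies to $Z=(1+(X^-)^4)^{1/4}$. Injections do not increase this process, so the term $\xi_t$ drops out.
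\end{proof}

\begin{corollary}\label{cor:unbounded}
Assume \textbf{\textup{(P)}} and the hypotheses of Theorem \ref{thm:main}. Then $\liminf_LV_L(y)\ge V_\infty(y)$. Moreover, \eqref{eq:double} holds if and only if $V_\infty(y)=+\infty$ or the following condition is satisfied.
\begin{itemize}
\item[\textbf{\textup{(M)}}] For every $\eta>0$ there are $\eta$-optimal controls $(\nu^L,\tau^L,\xi^L)$ for $V_L(y)$, defined for all large $L$, with $\sup_L\EE(\xi^L_T)^k<\infty$ for every $k\ge1$.
\end{itemize}
Condition \textbf{\textup{(M)}} holds if $\min\phi>0$ and, for some $\alpha\in(0,1)$ and $k\ge1$,
\begin{equation}\label{eq:sub}
|F|+|G|+|\cK|\le C\big(1+(x^+)^\alpha+(x^-)^k+|\varsigma|^k\big).
\end{equation}
\end{corollary}

\begin{proof}
Under the same control, the reflected and free states agree on the event that the free state satisfies $\sup_t|Y_t|<L$. By Lemma \ref{lem:mom} and the Markov and Cauchy--Schwarz inequalities,
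\[
|J_L-J_\infty|\le CL^{-1/2},
\]
where $C$ depends on the control only through bounds on the moments of $\xi_T$. For a fixed control this gives $\liminf_LV_L\ge V_\infty$, which settles the case $V_\infty=+\infty$. For the controls in \textbf{(M)} it gives $\limsup_LV_L\le V_\infty+\eta$. Conversely, if $V_L\to V_\infty<\infty$, then a fixed $\eta/2$-optimal control for $V_\infty$ is $\eta$-optimal for $V_L$ when $L$ is large, so \textbf{(M)} holds.

Now assume $\min\phi>0$ and \eqref{eq:sub}. Take an $\eta$-optimal control for $V_L(y)$, with $\eta\le1$ and $\xi=\xi_{\cdot\wedge\tau}$. Then $\EE\,\xi_T<\infty$, since the rewards are bounded on $\cO$. Let $H$ be its payoff without the injection cost. Lemma \ref{lem:mom} gives $\|H\|_{1/\alpha}\le C(1+\EE\,\xi_T)^\alpha$. Comparing with immediate stopping,
\[
F(0,y)-1\le C(1+\EE\,\xi_T)^\alpha-(\min\phi)\,\EE\,\xi_T,
\]
so $\EE\,\xi_T\le C$ uniformly in $L$. Replacing $\xi$ by $\xi\wedge c$ does not increase the injection cost, and changes $H$ only on $\{\xi_T>c\}$. By the H\"older and Markov inequalities the loss is at most $Cc^{\alpha-1}$. For a large $c$ independent of $L$, the truncated control is $2\eta$-optimal, which proves \textbf{(M)}.
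\end{proof}

Condition \eqref{eq:sub} covers the power plant application of \cite[Section 5]{AM}, where $\cK=0$, $F$ is a put payoff and $G$ is a sublinear power (taken of $x^+$). Example \ref{ex} shows that $\alpha=1$ cannot be allowed.

\end{document}
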